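# A SHARP THRESHOLD FOR THE COMPUTATIONAL POWER OF THE CONTINUOUS CQ-METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how hard it is to predict the solution selected by the continuous CQ-method $\dot x=P_C(x-\gamma A^T(I-P_Q)Ax)-x$ for the split convex feasibility problem. The data are rational, $C$ and $Q$ are boxes, $\|A\|\le 1$, the initial point lies in $C$ within distance one of a solution, and $\gamma>0$ is a fixed rational number. For $\gamma\le4$, the limit can be approximated within $1/q$ in time polynomial in the input length and $q$. It can also be approximated in space polynomial in the input length and $\log q$. For every $\gamma>4$, deciding whether a coordinate of the limit is at most $0$ or at least $1/q$ is PSPACE-complete when $q$ is written in unary, and EXP-complete when $q$ is written in binary. In the first reduction the trajectory displays the answer after polynomial time. The second shows, without any complexity assumption, that no polynomial-time algorithm computes the limit to a prescribed number of digits.

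*2020 Mathematics Subject Classification.* Primary: 90C25, 68Q17; Secondary: 65K05, 65L05.

*Key words and phrases.* Split convex feasibility problem, dynamical system, CQ-algorithm, analog computation, PSPACE, EXP.

## 1. Introduction.

Given nonempty closed convex sets $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ and a matrix $A\in\mathbb R^{m\times n}$, the split convex feasibility problem (SCFP) of Censor and Elfving [10] asks for a point of
$$\Lambda=\{x\in C: Ax\in Q\}. \tag{1}$$
For $\gamma>0$ put
$$F(x)=\frac\gamma2\operatorname{dist}^2(Ax,Q),\qquad \nabla F(x)=\gamma A^T(I-P_Q)Ax. \tag{2}$$
The CQ-algorithm of Byrne [8] iterates the map $P_C(I-\nabla F)$. Tan, Hu, Zhu and Fang [20] proposed its continuous version
$$\dot x=\Phi(x):=P_C(x-\nabla F(x))-x,\qquad x(0)=x_0, \tag{3}$$
where we have set their time scaling factor equal to one. For $\gamma\|A\|^2<2$ they proved convergence to a solution, with an exponential rate under bounded linear regularity. They also observed that (3) is an interior method. System (3) is a case of the gradient projection dynamics of Antipin [3] and Bolte [6], and on a consistent problem it converges for every $\gamma>0$.

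Such systems have been proposed as analog solvers since the work of Pyne [17]; see also Xia and Wang [21]. Convergence theorems leave two basic questions unanswered. Which solution does the system select? Can the continuous system do anything that an efficient discretization cannot?

We address both questions when $C$ and $Q$ are boxes, the data are rational, $\|A\|\le1$, $x_0\in C$ and $\operatorname{dist}(x_0,\Lambda)\le1$. Some solution can then be found in polynomial time by linear programming. We prove that predicting the limit of (3) with accuracy $1/q$, in the sense of Definition 2.1, has the following complexity for each fixed rational $\gamma$.

| | $0<\gamma\le4$ | $\gamma>4$ |
|---|---|---|
| $q$ in unary | in P | PSPACE-complete |
| $q$ in binary | in PSPACE | EXP-complete |

For $\gamma>4$, system (3) in fact decides quantified Boolean formulas in polynomial time, with bounded speed and an output of inverse polynomial size. For $\gamma\le4$, every observation of this kind can be simulated in polynomial time. The difference comes from the interior property. A coordinate cannot approach the boundary of $C$ faster than exponentially, and when $\gamma>4$ this speed limit can be used to amplify small differences. These statements concern the exact system with data of polynomially many digits. We make no claim about noisy physical devices.

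The closest earlier result is due to Kawamura [14], who proved that a Lipschitz differential equation can have a PSPACE-complete solution. His right-hand side is a general polynomial-time computable function, and the answer is stored in exponentially small digits. We use his method of evaluating quantifiers by adding and later cancelling partial results. Bournez, Graça and Pouly [7] showed that polynomial differential equations with trajectories of polynomial length characterize P. Šíma and Orponen [19] simulated discrete networks by continuous-time symmetric Hopfield networks, whose energy is nonconvex. Clocks, and the separation of scales that makes a symmetric coupling act in one direction, already appear in their work. We also use the stack encoding of Siegelmann and Sontag [18]. Prediction problems are known to be PSPACE-hard for simplex pivoting rules [2, 12] and for online gradient descent [11]. Finally, the constant $4$ occurs as a sufficient step size bound in Abbas and Attouch [1]. To our knowledge, neither the threshold above nor an unconditional lower bound for this prediction problem has appeared before.

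Section 2 contains definitions and basic estimates. Section 3 proves the upper bounds. Section 4 constructs a signal generator and an amplifier, and Section 5 applies them to prove the lower bounds. A conclusion follows.

## 2. Preliminaries.

Throughout, $\gamma>0$ is a fixed rational number, and constants and polynomials may depend on it. We refer to [4] for complexity classes and to [5] for projections and proximal maps. A *box* is a product of nonempty closed intervals with rational or infinite endpoints. We write $a_+=\max\{a,0\}$, componentwise for vectors, and call this operation a *rectifier*.

**Definition 2.1.** An *instance* consists of boxes $C,Q$, a rational matrix $A$ with $\|A\|\le1$, and a rational point $x_0\in C$ with $\operatorname{dist}(x_0,\Lambda)\le1$. Its bit length is denoted by $N$, and the limit of (3) by $x_\infty$. In the *prediction problem* one is given an instance and a positive integer $q$. One is promised that the first coordinate of $x_\infty$ is at most $0$ or at least $1/q$, and must decide which. The problem is called *unary* or *binary* according to the encoding of $q$.

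The next two lemmas are essentially known [1, 6, 20]. We include the short proofs.

**Lemma 2.2.** *Let $\|A\|\le1$, $\Lambda\neq\emptyset$ and $x_0\in C$. The solution of (3) stays in $C$, the function $F(x(t))$ is nonincreasing, and*
$$\langle\dot x,x-z\rangle+\frac d{dt}F(x)\le F(z)-F(x),\qquad z\in C. \tag{4}$$
*Moreover, $x(t)$ converges to a point of $\Lambda$, and for $z\in\Lambda$ and $t>s\ge0$,*
$$\|x(t)-z\|\le\sqrt{1+\gamma}\,\|x(s)-z\|,\qquad F(x(t))\le\frac{1+\gamma}{2t}\|x_0-z\|^2. \tag{5}$$

*Proof.* The field $\Phi$ is $(2+\gamma)$-Lipschitz, and $C$ is invariant by [20, Lemma 3.4]. The projection inequality gives
$$\langle \dot x+\nabla F(x),\,x+\dot x-z\rangle\le0,\qquad z\in C.$$
Taking $z=x$ yields $\frac d{dt}F(x)\le-\|\dot x\|^2$. For general $z$, convexity of $F$ yields (4).

For $z\in\Lambda$, the function $V=\frac12\|x-z\|^2+F(x)$ therefore satisfies $\dot V\le-F(x)$. Since $V\le\frac{1+\gamma}2\|x-z\|^2$, we get (5). By (5), the trajectory has a cluster point in $\Lambda$ and converges to it. $\square$

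**Lemma 2.3.** *If $\|A\|\le1$ and $\gamma\le4$, then $\langle\Phi(x)-\Phi(y),x-y\rangle\le0$ for all $x,y$.*

*Proof.* Put $d=x-y$, $e=\nabla F(x)-\nabla F(y)$ and $v=\Phi(x)-\Phi(y)$. Firm nonexpansiveness of $P_C$ gives $\langle d+v,e+v\rangle\le0$. That of $I-P_Q$ gives $\langle d,e\rangle\ge\|e\|^2/\gamma$. Hence
$$\langle d,v\rangle\le-\|e\|^2/\gamma-\langle e,v\rangle-\|v\|^2\le(1/4-1/\gamma)\|e\|^2\le0.\qquad\square$$

**Lemma 2.4.** *For every instance, $\|x(t)-x_\infty\|\le2^{\operatorname{poly}(N)}t^{-1/2}$.*

*Proof.* Hoffman's bound [13] gives $\operatorname{dist}(x,\Lambda)\le K\operatorname{dist}(Ax,Q)$ on $C$, with $K\le2^{\operatorname{poly}(N)}$ for rational data. The first estimate in (5) gives $\|x(t)-x_\infty\|\le(1+\sqrt{1+\gamma})\operatorname{dist}(x(t),\Lambda)$. Now use the second. $\square$

**Definition 2.5.** A *penalty* is a function $\frac12\sum_i\omega_i(\ell_i)_+^2$, where the $\ell_i$ are rational affine forms and the weights $\omega_i$ belong to a fixed finite set of positive rationals. Its *stiffness* is the squared norm of the matrix with rows $\sqrt{\omega_i}\,\nabla\ell_i^T$. A full square is written as $\ell^2=\ell_+^2+(-\ell)_+^2$.

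**Remark 1.** Every penalty has the form (2), with $Q$ a translate of the negative orthant and with $\gamma\|A\|^2$ equal to the stiffness. Indeed, if $\omega_i/\gamma=k/l$, take $kl$ copies of the constraint $\ell_i/l\le0$. Also, dividing $C$, $Q$ and $x_0$ by $R>0$ divides the trajectory by $R$.

**Remark 2.** We use two elementary facts.

(i) If $\varphi:\mathbb R\to\mathbb R$ is nondecreasing and 1-Lipschitz, then $\varphi(a)-\varphi(b)=\chi\cdot(a-b)$ for some $\chi\in[0,1]$. Along a trajectory, $\chi$ can be chosen measurable.

(ii) Call a bounded measurable matrix function $M(t)$ *cooperative* if its off-diagonal entries are nonnegative. Its transition matrices $\Psi(t,s)$, $t\ge s$, are then nonnegative. Thus $\dot X\ge M(t)X$ implies $X(t)\ge\Psi(t,s)X(s)$ componentwise.

## 3. Approximation of the limit.

In this section we prove the four upper bounds in the table.

**Theorem 3.1.** *Given an instance and $q$, a rational point within $1/q$ of $x_\infty$ can be computed*

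*(i) in time $\operatorname{poly}(N,q)$, if $\gamma\le4$;*

*(ii) in space $\operatorname{poly}(N,\log q)$, if $\gamma\le4$;*

*(iii) in space $\operatorname{poly}(N,q)$, for every $\gamma$.*

*Proof.* **Step 1: Bounded time.** Apply Euler's scheme with step $h$, rounding the velocities to $(h/n)\mathbb Z^n$. Let $\tilde x$ be the piecewise affine interpolant. As long as $\|\tilde x-x\|\le1$ and $h$ is small, (5) bounds the velocities by a constant, so $\|\dot{\tilde x}-\Phi(\tilde x)\|=O(h)$.

The error on $[0,T]$ is therefore $O(hT)$ if $\gamma\le4$, by Lemma 2.3, and $O(hTe^{(2+\gamma)T})$ in general. The scheme takes $T/h$ steps and uses space $\operatorname{poly}(N,\log(T/h))$. Together with Lemma 2.4, this proves (ii).

Let $\varepsilon$ be a small rational constant multiple of $1/q$, and put $t_0=\lceil\varepsilon^{-2}\rceil$. Within the resources of (i) or (iii), respectively, we can find a rational $y_0\in C$ with $\|y_0-x(t_0)\|\le\varepsilon$. By (5), both $F(x(t_0))$ and $F(y_0)$ are $O(\varepsilon^2)$.

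**Step 2: The remaining trajectory.** We compare it with a proximal sequence, in the manner of Nochetto, Savaré and Verdi [16]. Put $h_k=(1+\varepsilon^2)^{k-1}$, $t_k=t_{k-1}+h_k$, and
$$y_k=\operatorname*{argmin}_{y\in C}\Big\{F(y)+\frac{\|y-y_{k-1}\|^2}{2h_k}\Big\},\qquad F_k=F(y_k).$$
Let $y(t)$ be the piecewise affine function with $y(t_k)=y_k$. On $(t_{k-1},t_k)$, optimality gives
$$\langle\dot y,y_k-z\rangle\le F(z)-F_k,\qquad z\in C. \tag{6}$$
Taking $z=y_{k-1}$ shows that $F_k\le F_{k-1}$. Taking $z=P_\Lambda y_0$ and summing shows that $\sum_k h_kF_k\le\frac12\operatorname{dist}^2(y_0,\Lambda)=O(1)$.

Add (4) with $z=y(t)$ to (6) with $z=x(t)$. Since $\langle\dot y,y(t)-y_k\rangle\le0$, we obtain
$$\frac d{dt}\Big[\frac12\|x-y\|^2+F(x)\Big]\le F(y(t))-F_k\le F_{k-1}-F_k.$$
Summation by parts gives
$$\sum_kh_k(F_{k-1}-F_k)\le F_0+\varepsilon^2\sum_kh_kF_k=O(\varepsilon^2).$$
Thus $\|x(t_k)-y_k\|=O(\varepsilon)$ for all $k$. By Lemma 2.4, $\|y_k-x_\infty\|=O(\varepsilon)$ for some $k=\operatorname{poly}(N,q)$.

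Each proximal step is a convex quadratic program over $C\times Q$, which is solvable in polynomial time [15]. We round after each step. The rounding errors at most add, because proximal maps are nonexpansive. This proves (i) and (iii). $\square$

For $\gamma>4$ and binary $q$, Euler's scheme gives only exponential space. The next proof obtains exponential time by locating the sign changes of the rectifiers. A qualitative result on such switchings is the non-Zeno theorem of Çamlibel, Pang and Shen [9].

**Theorem 3.2.** *For every $\gamma$, given an instance and $q$, a rational point within $1/q$ of $x_\infty$ can be computed in time $2^{\operatorname{poly}(N,\log q)}$.*

*Proof.* In this proof $K$ denotes computable bounds of the form $2^{\operatorname{poly}(N,\log q)}$, which may change from line to line. By Lemma 2.4 it suffices to approximate $x(T)$ for an integer $T\le K$.

Projection onto $[a,b]$ is the map $y\mapsto y+(a-y)_+-(y-b)_+$. Hence $\Phi$ is computed by affine operations and at most $2(m+n)$ rectifiers in two layers, the first for $Q$ and the second for $C$. A *restriction* of the system replaces some rectifiers by the identity or by zero. The remaining rectifiers are *free*. All restricted fields are $K$-Lipschitz and bounded by $K(1+\|x\|)$.

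**Step 1: Subdivision.** Consider a restriction with a free rectifier, a rational initial point, and a time interval $[0,h]$. We assume $h\le h_0$, where $1/h_0$ is a sufficiently large power of two of size $2^{\operatorname{poly}(N,\log q)}$.

Let $x$ be the solution of this restriction. Let $\bar x$ be the solution, from the same point, of the affine system in which all free rectifiers are replaced by zero. Denote the arguments of the free rectifier $j$ in the two systems by $\ell_j(t)$ and $\bar\ell_j(t)$.

Let $P_j(r)$ be the Taylor polynomial of degree $n$ of $\bar\ell_j(hr)$ at zero. Its coefficients are rational and can be computed exactly. Let $b_j$ be their largest modulus. By the Cayley–Hamilton theorem, $\phi(r)=\bar\ell_j(hr)$ satisfies
$$\phi^{(n+1)}=\sum_{i=0}^nc_ih^{n+1-i}\phi^{(i)},\qquad |c_i|\le K.$$
Gronwall's inequality and Taylor's formula give, on $[0,1]$,
$$|\bar\ell_j(hr)|\le Kb_j,\qquad|\bar\ell_j(hr)-P_j(r)|\le Khb_j.$$

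Let $b'$ and $b''$ be the largest $b_j$ in the first and second layers, with an empty maximum equal to zero. Then $\bar x$ satisfies the equation of $x$ up to an error $K(b'+b'')$, so $\|x-\bar x\|\le Kh(b'+b'')$. Consequently
$$|\ell_j(hr)-P_j(r)|\le\begin{cases}Kh(b'+b'')&\text{in the first layer},\\ K(b'+hb'')&\text{in the second layer}.\end{cases}$$

If $b'=b''=0$, all free arguments vanish, and we replace one free rectifier by zero on the whole interval. Otherwise choose $j$ in the first layer with $b_j=b'$ if $b'\ge\sqrt h\,b''$, and in the second layer with $b_j=b''$ if not. In both cases $b_j>0$ and
$$|\ell_j(hr)-P_j(r)|\le K\sqrt h\,b_j. \tag{7}$$

The subset of $[0,1]$ on which $|P_j|$ is at most the right side of (7) has at most $n$ components. If one has length $\rho>0$, Lagrange interpolation at $n+1$ equally spaced points in it gives $b_j\le K\sqrt h\,b_j\rho^{-n}$. Hence $\rho\le\frac12h^{1/(4n)}$, by the choice of $h_0$. Outside these components, $\ell_j(hr)$ has the sign of $P_j(r)$.

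Fix $\delta=2^{-2^p}$, with $p$ chosen below, and suppose that $h>\delta$. Isolate the endpoints of the corresponding time intervals and round them outwards to the grid $\delta^2\mathbb Z$. This splits $[0,h]$ into at most $2n+1$ pieces. Each piece either has length at most $h^{1+1/(4n)}$, or is an interval on which $x$ solves a known restriction with one fewer free rectifier.

**Step 2: Recursion.** Split $[0,T]$ into intervals of length $h_0$. Apply Step 1 recursively, processing the pieces from left to right and starting each at the last computed point. The recursion stops in two cases. If no free rectifier remains, solve the affine system by its exponential series and round the result, with accuracy $\delta$. If the interval has length at most $\delta$, leave the point unchanged.

Along a branch, at most $2(m+n)$ steps remove a rectifier. Each other step multiplies $\log(1/h)$ by at least $1+1/(4n)$, so there are $O(np)$ such steps. The number of leaves is therefore at most
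$$L=K(2n+1)^{O(m+np)}.$$

Suppose that $L\delta\le1$. Then all computed points have norm at most $e^{KT}$, by the linear growth of the fields. At each node of the recursion, the exact solution from the initial point of that node solves the systems assigned to its children. Hence errors propagate according to Gronwall's inequality, and the total error is at most $L\delta e^{KT}$.

A choice $p=\operatorname{poly}(N,\log q)$ makes this less than $1/(2q)$. Both the number of nodes and the bit lengths of all numbers are then $2^{\operatorname{poly}(N,\log q)}$. $\square$

## 4. Signal generation and amplification.

In this section we build two components. The first produces prescribed functions of time and is almost unaffected by the variables that read them.

**Definition 4.1.** A *circuit* is a finite list of functions on $[0,\infty)$, called *nodes*, beginning with $a_0(t)=t$. Every other node has one of the forms
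$$a_i(t)=(\ell_i(t))_+\qquad\text{or}\qquad a_i(t)=\int_0^t(\ell_i(s))_+\,ds,$$
where $\ell_i$ is a rational affine combination of earlier nodes. For an integral node we require $\ell_i(0)\le0$. A *signal* is a rational affine combination of nodes. The *depth* $d_i$ of a node is one more than the largest depth of a node that it uses, with $d_0=0$. The depth of the circuit is $d=\max_i d_i$.

Circuits compute minima and maxima. Moreover,
$$\operatorname{dist}(t,T\mathbb Z)=\min\{D,T-D\},\qquad D=\operatorname{dist}(t,2T\mathbb Z). \tag{8}$$
Thus, for rational $T>0$, the distance to a rational translate of $T\mathbb Z$ is computed on $[0,H]$ by $O(\log(2+H/T))$ nodes.

Let $B\ge2$ be an integer that bounds the number of nodes, the number of signals under consideration, and the moduli of all coefficients. We call a quantity *moderate* if it is at most $B^{p(d)}$ for an absolute polynomial $p$.

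**Lemma 4.2.** *From a circuit, signals $s_1,\dots,s_r$ and $B$, one can compute in polynomial time a penalty $G(\xi)$ with unit weights and rational affine forms $\sigma_0(\xi),\dots,\sigma_r(\xi)$ with the following properties. Put $s_0(t)=t$.*

*(i) The stiffness of $G$ and $\sum_i\|\nabla\sigma_i\|^2$ are at most $1/B$. There is a point of moderate norm at which $G=0$, $\sigma_0\ge0$, and $\sigma_i\le-1$ for all $i\ge1$.*

*(ii) Let $H\le B$ and $\xi(0)=0$. Suppose that on $[0,H]$*
$$\dot\xi=-\nabla G(\xi)-\sum_{i=0}^re_i(t)\nabla\sigma_i,\qquad |e_i(t)|\le B\big(1+\max_j|\sigma_j(\xi(t))|\big). \tag{9}$$
*Then on $[0,H]$ we have $|\sigma_i(\xi(t))-s_i(t)|\le1/B$ for all $i$, and $G(\xi(t))$ is moderate.*

*(iii) For such a solution, every $\xi'$ with $G(\xi')\le G(\xi(H))+B$ satisfies $\sigma_0(\xi')\ge H-1$.*

*Proof.* **Step 1: Smoothing.** Extend each node to $t<0$ by its value at zero. For $\delta>0$ define $\tilde a_i$ recursively. Let $\tilde\ell_i$ be $\ell_i$ with every node replaced by its smoothed version, and put $\tilde\ell_0(t)=t$. For $i=0$ and for rectifier nodes set
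$$\tilde a_i(t)=\frac1\delta\int_{t-\delta}^t(\tilde\ell_i(s))_+\,ds.$$
For integral nodes set $\tilde a_i(t)=\int_0^t(\tilde\ell_i(s))_+\,ds$. Then $\tilde a_i(t)=a_i(0)$ for $t\le0$.

By induction on the depth, the nodes have moderate bounds and moderate Lipschitz constants on $(-\infty,B]$. On this interval, $|\tilde a_i-a_i|$ is likewise at most a moderate multiple of $\delta$. Choose a moderate integer $1/\delta$ so that each signal changes by at most $1/(2B)$.

**Step 2: A triangular system.** For $t\ge0$ put $y_0(t)=t$ and
$$y_{ij}(t)=\int_0^t(\tilde\ell_i(s-j\delta))_+\,ds,\qquad0\le j\le d-d_i+1.$$
For $0\le j\le d-d_i$, comparison of derivatives and initial values gives
$$\tilde a_i(t-j\delta)=\begin{cases}y_{ij}(t)&\text{for an integral node},\\ a_i(0)+\big(y_{ij}(t)-y_{i,j+1}(t)\big)/\delta&\text{otherwise}.\end{cases}$$
Add a spare coordinate $y_*\equiv0$. Give $y_0$ level $0$, give $y_*$ level $1$, and give $y_{ij}$ level $d_i+1$. The vector $y$ then solves
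$$\dot y=(Wy+c)_+,\qquad y(0)=0, \tag{10}$$
where each row of $W$ involves only coordinates of lower level, and none involves $y_*$.

Put $\sigma_0=y_0$. For $i\ge1$, let $\sigma_i$ be the affine form in $y$ that represents the smoothed signal, minus $y_*$. All these data are rational, moderate, and computable in polynomial time.

**Step 3: The penalty.** Index the coordinates by $j$ and denote their levels by $l_j\le d+1$. For small $\varepsilon>0$ put $S=\varepsilon^{-2d-3}$ and
$$\xi_j=S\varepsilon^{2l_j}y_j,\qquad\rho=Wy+c-\varepsilon^2y,\qquad G=\frac12\sum_j\big(S\varepsilon^{2l_j-1}\rho_j\big)_+^2.$$
Below, $M$ denotes moderate bounds that do not depend on $\varepsilon$. In the variables $\xi$, the gradients of the forms in $G$ and of the $\sigma_i$ have entries of modulus at most $M\varepsilon$. Equation (9) becomes
$$\dot y_j=(\rho_j)_+-\sum_{k:\,l_k>l_j}\varepsilon^{4(l_k-l_j)-2}W_{kj}(\rho_k)_+-(S\varepsilon^{2l_j})^{-2}\sum_ie_i\frac{\partial\sigma_i}{\partial y_j}.$$
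As long as $y$ is within distance one of the solution of (10), this is (10) with an error at most $M\varepsilon^2$. Integrating one level at a time bounds the distance between the two solutions by $M\varepsilon^2$. A sufficiently large moderate integer $1/\varepsilon$ therefore gives (ii) and the first assertion of (i).

For the second assertion, solve $\rho=0$ level by level, which gives $y_0=\varepsilon^{-2}$. Then increase $y_*$ until $\sigma_i\le-1$ for all $i\ge1$. The resulting point has moderate norm, and $G$ vanishes there.

Finally, $\rho_0=1-\varepsilon^2y_0$, and all other coordinates have level at least one. The hypothesis of (iii) thus implies
$$\big(1-\varepsilon^2\sigma_0(\xi')\big)_+^2\le\big(1-\varepsilon^2y_0(H)\big)^2+M\varepsilon^4.$$
We may assume that $1-\varepsilon^2y_0(H)\ge1/2$. Then $\sigma_0(\xi')\ge y_0(H)-M\varepsilon^2\ge H-1$, provided that $1/\varepsilon$ was chosen large enough. $\square$

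The second component is the only place where $\gamma>4$ is needed. Its variables are
$$(p_+,p_-,u,z)\in C_0=[0,2]^2\times[0,3]\times\mathbb R,$$
with initial value $(1,1,0,0)$. It has a gate $\sigma$, an input $s$ and an offset $\beta$. Its penalty is
$$\begin{aligned}E={}&\frac g2\sum_\pm(p_\pm\mp\alpha u+\sigma)_+^2+\frac\nu2\sum_\pm(p_\pm\mp2\alpha u-1)^2\\&+\frac\kappa2(s-u)_+^2+\frac\kappa2(u-\beta-z)_+^2.\end{aligned} \tag{11}$$
Fix rational numbers $g\in(4,\gamma)$ and $\alpha,\nu\in(0,1)$ such that
$$(2g+4\nu)\alpha\le1,\qquad g(1+2\alpha^2)+2\nu(1+8\alpha^2)<\gamma. \tag{12}$$
By the second inequality, the first line of (11) has stiffness less than $\gamma$ in the variables $(p_+,p_-,u)$.

**Lemma 4.3.** *Let $\gamma>4$. There are positive rationals $h,T,L$ and $\kappa_0\le1$ such that, for each $\kappa\in(0,\kappa_0]$, there are constants $c_0,c_1>0$ with the following property. Put*
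$$\sigma^\circ(t)=L\big(h/2-\operatorname{dist}(t,T\mathbb Z)\big).$$
*Let $\sigma,s,\beta$ be continuous on $[0,H]$, with $|\sigma-\sigma^\circ|\le1$ and $\beta\ge0$. Let $(p_+,p_-,u,z)$ follow (3), with $C_0$ and $E$ in place of $C$ and $F$.*

*(i) If $s\le0$ on $[0,H]$, then $z=0$ on $[0,H]$.*

*(ii) Suppose that $s\ge\tau$ on $[t_0,t_0+1]$, where $0<\tau\le1$ and $t_0+c_1\log(e/\tau)\le H_0\le H$. If $\beta\le1/4$ on $[0,H_0]$, then $z(H_0)\ge c_0$.*

*Proof.* **Step 1: Linear form of the equations.** Since $\dot z=\kappa(u-\beta-z)_+$, the variable $z$ is nonnegative and nondecreasing. Put $w=(p_+-p_-)/2$, so that $|w|\le1$. Apply Remark 2(i) to the rectifiers and to the projection onto $[0,2]$. We obtain functions $\chi_1,\chi_2,\chi_3$ with values in $[0,1]$ such that
$$\begin{aligned}-\partial_uE&=2g\alpha\chi_1(w-\alpha u)+4\nu\alpha(w-2\alpha u)-\kappa\chi_3u+\kappa(s-u)_+,\\ \dot w&=-(1-\chi_2)w-\chi_2\big[g\chi_1(w-\alpha u)+\nu(w-2\alpha u)\big].\end{aligned} \tag{13}$$
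If $s\le0$, then $(s-u)_+=0$. Since $|\dot u|\le|\partial_uE|$, Gronwall's inequality gives $u=w=0$, and hence $z=0$. This proves (i).

Put $X=(u,w)^T$. Write the right sides of (13), without the input term, as $M(t)X$. The matrix $M(t)$ is uniformly bounded and cooperative. By (12), the first component of $M(t)X$ is at most one. Also $\dot u\ge\min\{3-u,-\partial_uE\}$. Therefore, as long as $u\le1$,
$$\dot X\ge M(t)X+\big(\min\{1,\kappa(s-u)_+\},\,0\big)^T. \tag{14}$$
In particular $X\ge0$.

**Step 2: Gain over one period.** Assume that $u\le1$.

If $\sigma\le-3$, the first two rectifiers in (11) vanish, and
$$p_\pm-\partial_{p_\pm}E=(1-\nu)p_\pm+\nu(1\pm2\alpha u)\in[0,2].$$
We may then take $(\chi_1,\chi_2)=(0,1)$.

If $\sigma\ge1$, both rectifiers are positive, and $\partial_{p_\pm}E\ge g(p_\pm+\frac12)-2\nu\ge p_\pm$. Thus $\dot p_\pm=-p_\pm$, and we may take $(\chi_1,\chi_2)=(1,0)$.

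Let $M_0$ and $M_1$ be the matrices in these two cases when $\kappa=0$. Put $X_*=(1,2\alpha)^T$ and $\mu(X)=u+4\alpha w$. The flow of $M_0$ preserves $\mu$ and makes $w-2\alpha u$ decay exponentially. Hence $e^{tM_0}$ converges to the matrix $\Pi$ given by $\Pi X=\mu(X)X_*/\mu(X_*)$. On the other hand, $M_1X_*=(2g\alpha^2,-2\alpha)^T$, so
$$\mu(M_1X_*)=2\alpha^2(g-4)>0. \tag{15}$$

For small $h>0$, the matrix $\Pi e^{hM_1}$ therefore has positive entries and multiplies $X_*$ by a factor greater than one. Fix such an $h$. Then fix $T$ so large that $e^{(T-h)M_0}e^{hM_1}$ has positive entries and strictly increases both coordinates of $X_*$.

Consider a period $[kT-h/2,(k+1)T-h/2]$. Compare $M(t)$ with the function equal to $M_1$ for time $h$ and to $M_0$ afterwards. Their distance in $L^1$ is $O(1/L+\kappa T)$. Choose $L$ large and $\kappa_0$ small. The transition matrix $\Psi$ of every such period then has entries bounded below by a positive constant, and
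$$\Psi X_*\ge\varrho X_* \tag{16}$$
for a constant $\varrho>1$.

**Step 3: Growth and recording.** We work until $u$ first reaches one, and write $c,c'$ for positive constants. On $[t_0,t_0+1]$, (14) gives $\dot u\ge\kappa\tau-c'u$, so $u(t_0+1)\ge c\tau$. After the next complete period, $X\ge c\tau X_*$ with a smaller $c$. By (14) and (16), each further period multiplies this lower bound by $\varrho$.

Thus $u$ reaches one at some time $t_1\le t_0+O(\log(e/\tau))$. We choose $c_1$ so that $t_1+1/2\le H_0$. Since always $\dot u\ge-u$, we have $u\ge1/2$ on $[t_1,t_1+1/2]$. On this interval $\dot z\ge\kappa(1/4-z)$. Hence (ii) holds with $c_0=(1-e^{-\kappa/2})/4$. $\square$

**Remark 3.** The gain (15) comes from the regime $\dot p_\pm=-p_\pm$, which is the speed limit that makes (3) an interior method. If $C=\mathbb R^n$, then $-\Phi=\nabla F$ is monotone, and Theorem 3.1(i) and (ii) hold for every $\gamma$.

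## 5. Application to PSPACE and EXP.

We now connect the amplifier to two different sources of small signals.

**Theorem 5.1.** *Let $\gamma>4$. From a quantified Boolean formula one can compute in polynomial time an instance and polynomially bounded integers $q,H$ with the following property. The first coordinate of $x(t)$ is constant for $t\ge H$. Its value is $0$ if the formula is false, and at least $1/q$ if it is true. Consequently, the unary prediction problem is PSPACE-complete.*

*Proof.* **Step 1: A circuit for the formula.** We adapt the cancellation method of [14]. Let the formula be
$$\mathsf Q_1b_1\cdots\mathsf Q_kb_k\ \phi(b_1,\dots,b_k).$$
Let $V_i(b_1,\dots,b_i)\in\{0,1\}$ be its value after the first $i$ quantifiers have been removed.

Put $\theta=5^k\min\{t,1\}$. Label the unit cells of $[0,5^k]$ by the base-five digits $e_1,\dots,e_k$ of their left endpoints, most significant first. The pulse
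$$\pi=\big(1-4\operatorname{dist}(\theta,\tfrac12+\mathbb Z)\big)_+$$
is supported in the middle half of each cell and has integral $1/4$ over it.

Let $Z_{ij}$ be the periodic extension of the union of the cells with $e_i=j$. By (8), the function $(1-4\operatorname{dist}(\theta,Z_{ij}))_+$ has a circuit of polynomial size. Where $\pi>0$, it equals the truth value of $e_i=j$. Use $1-a$ for negation and $(a+a'-1)_+$ for conjunction. Every Boolean formula in these conditions then gives a signal with values in $[0,1]$ that is correct wherever $\pi>0$.

Let $b_i$ be the condition $e_i\in\{1,3\}$. Let $I_i^+$ and $I_i^-$ be the conditions $e_i\in\{0,1\}$ and $e_i\in\{3,4\}$, respectively, each combined with $e_{i+1}=\dots=e_k=2$. Let $I_0^+$ say that all digits equal $2$, and put $I_0^-=0$. Put $m_i=1$ if $\mathsf Q_i=\exists$, and $m_i=2$ otherwise. Starting with $D_k=1-\phi(b)$, define downwards
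$$R_i(t)=4\cdot5^k\int_0^t\big[(\pi-1+I_i^+-D_i)_+-(\pi-1+I_i^--D_i)_+\big]\,ds\qquad(0\le i\le k),$$
$$D_{i-1}=(m_i-R_i)_+\qquad(1\le i\le k).$$
Both rectified integrands vanish wherever $\pi=0$, in particular at $t=0$.

We claim that, where $\pi>0$ and $e_{i+1}=\dots=e_k=2$, we have $D_i=0$ if $V_i=1$ and $D_i\ge1$ if $V_i=0$. This is clear for $i=k$. Assume it for some $i\ge1$, fix $e_1,\dots,e_{i-1}$, and write $b=(b_1,\dots,b_{i-1})$. As $e_i$ runs from $0$ to $4$, the successive increments of $R_i$ are
$$V_i(b,0),\quad V_i(b,1),\quad0,\quad-V_i(b,1),\quad-V_i(b,0).$$
Thus $R_i$ returns to zero after each such block, and equals $V_i(b,0)+V_i(b,1)$ while $e_i=2$. This proves the claim for $i-1$.

It follows that the signal $s^\circ=2R_0-1$ is identically $-1$ if the formula is false, and equals $1$ for $t\ge1$ if it is true. If the formula has length $l$, the circuit has size $\operatorname{poly}(l)$ and coefficients at most $2^{O(l)}$.

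**Step 2: The instance.** Apply Lemma 4.2 to $s^\circ$ with the bound $B'=2^{cl}$, where $c$ is a large constant. Call the resulting penalty $G'$, and let $\sigma'$ be the form representing $s^\circ$.

Choose a rational $\tau\in(0,1]$ such that $1/\tau$ exceeds the moderate bounds in parts (i) and (ii) of that lemma, with $\log(1/\tau)=O(\operatorname{poly}(l)\log B')$. Choose an integer $H_0\ge2+c_1\log(2e/\tau)$ of the same order, and put $H=24H_0$. Then $H$ is polynomially bounded, and $H\le B'$ if $c$ is large enough.

On $[0,H]$, the function $\sigma^\circ$ is piecewise affine with $O(H)$ breakpoints. It therefore has a circuit of depth one. Apply Lemma 4.2 again, to this circuit, with $B$ a large constant multiple of $H$. We get $G,\sigma_0,\sigma_1$, whose moderate bounds are polynomial in $l$. Define
$$F=G(\xi)+\tau^2G'(v/\tau)+E,$$
where in $E$ we substitute
$$\sigma=\sigma_1(\xi),\qquad\beta=\frac{\sigma_0(\xi)+1}{8H_0}, \tag{17}$$
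and $s=\tau\sigma'(v/\tau)$. The variables $\xi$ and $v$ are unconstrained and start at zero. The other variables lie in $C_0$.

Consider the matrix in Definition 2.5. The first line of (11), restricted to $(p_+,p_-,u)$, contributes a fixed matrix of norm less than $\sqrt\gamma$. The remaining entries form a matrix of norm $O(\sqrt\kappa+B^{-1/2}+B'^{-1/2})$. We take $\kappa$ to be a sufficiently small rational constant, fixed before the choices above. The stiffness is then at most $\gamma$, and Remark 1 gives an SCFP with $\|A\|\le1$.

The points supplied by Lemma 4.2(i), with the point for $G'$ multiplied by $\tau$, together with $(p_+,p_-,u,z)=(1,1,0,0)$, form a solution. Its distance from the initial point is at most a polynomially bounded integer $R$.

**Step 3: The trajectory.** The variables $p_\pm$ and $u$ stay in their intervals, and $z\ge0$. Hence $\xi$ satisfies (9). On $[0,H]$ we obtain $|\sigma-\sigma^\circ|\le1$ and $\beta\ge0$. On $[0,H_0]$ we also have $\beta\le1/4$.

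The variable $\zeta=v/\tau$ satisfies
$$\dot\zeta=-\nabla G'(\zeta)-\kappa\big(\sigma'(\zeta)-u/\tau\big)_+\nabla\sigma'.$$
Since $u\ge0$, this too has the form (9). Thus $s\le0$ on $[0,H]$ if the formula is false, and $s\ge\tau/2$ on $[1,2]$ if it is true. Lemma 4.3 gives $z(H)=0$ in the first case and $z(H)\ge c_0$ in the second.

It remains to control the times after $H$. At time $H$, the terms of $F$ other than $G$ are bounded by a constant, which we may assume is at most $B$. For $t\ge H$, Lemma 2.2 gives
$$G(\xi(t))\le F(x(t))\le F(x(H))\le G(\xi(H))+B.$$
By Lemma 4.2(iii), $\sigma_0(\xi(t))\ge H-1$. Hence $\beta\ge3\ge u$, and $z$ is constant on $[H,\infty)$.

Finally, list $z$ first, divide $C$, $Q$ and $x_0$ by $R$, and choose an integer $q\ge R/c_0$ of polynomial size. This proves the first assertion. The truth of quantified Boolean formulas is PSPACE-complete [4], and membership in PSPACE follows from Theorem 3.1(iii). $\square$

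When $q$ is binary, the amplifier may run for exponential time, so it can detect doubly exponentially small signals. This leaves room to store an exponentially long tape in a single coordinate. The generator is far less accurate than such a tape requires. We therefore use it only to switch homogeneous constraints on and off, in a way that does not displace their zero sets.

**Theorem 5.2.** *For every $\gamma>4$, the binary prediction problem is EXP-complete.*

*Proof.* Membership is Theorem 3.2. For hardness, fix a language in EXP. It is decided by a machine with two binary stacks and absorbing final states, within $K=2^{\operatorname{poly}(l)}$ steps on inputs of length $l$.

**Step 1: A homogeneous program.** As in [18], encode a stack $b_1b_2\dots b_k$ by $a=\sum_i(2b_i+1)4^{-i}$. Its top bit is $\min\{1,(4a-2)_+\}$, and $\min\{1,4a\}$ indicates whether it is nonempty. Pushing a bit $b$ gives $(a+2b+1)/4$, and popping a top bit $b$ gives $4a-2b-1$. The finite control is stored in bits. A candidate stack value $a'$ is selected by a control bit $b$ through $(a'+4b-4)_+$.

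Store the constant $1$ in a register of its own. One step of the machine is then a fixed program built from copying, erasing, addition, subtraction, halving and rectification. This program is positively homogeneous. We include a register $v_{\rm out}$ that holds $1$ in an accepting state and $-1$ otherwise.

Add finitely many work registers and a special register $v_\circ$, all initially zero. Consider three kinds of *stages*, each attached to a linear form $\ell$.

(a) For $\ell=v_i$, set $v_i$ to zero.

(b) For $\ell=v_i\pm v_j$, where neither register is $v_\circ$, project orthogonally onto $\{\ell=0\}$.

(c) For $\ell=v_i-v_\circ$, used only when $v_\circ=0$, replace both registers by $(v_i)_+/2$.

A register is halved by averaging it with an empty register and then erasing the latter. Stages (b) and (c) produce half of a copy, sum, difference or positive part. We erase $v_\circ$ after each use of (c). Halving the registers that were not involved then restores a common scale.

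Thus a fixed sequence of stages, with forms $\ell_1,\dots,\ell_J$, executes one machine step up to a fixed positive factor. Start from the initial configuration, multiplied by a rational constant so that its norm is at most one. After $K$ cycles, $v_{\rm out}=\pm\tau$, where $0<\tau\le1$ and $\log(1/\tau)=O(K)$. The sign is positive exactly when the input is accepted.

**Step 2: The instance.** Add a register $v_*$, initially zero and untouched by the program, and put $\ell_{J+1}=v_{\rm out}-v_*$. Let $D$ be a large constant multiple of $K$, and put $t_1=JKD$. Assign the consecutive windows of length $D$ in $[0,t_1]$ cyclically to the $J$ stages. Define
$$\eta_j^\circ(t)=-3+6\min\Big\{1,\Big(\frac D2-\operatorname{dist}\big(\min\{t,t_1\},(j-\tfrac12)D+JD\mathbb Z\big)\Big)_+\Big\},\qquad j\le J,$$
$$\eta_{J+1}^\circ(t)=-3+6\min\{1,(t-t_1)_+\}.$$
Let $H_0$ be $t_1$ plus a large constant multiple of $K$, and put $H=24H_0$.

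By (8), these signals and $\sigma^\circ$ are computed on $[0,H]$ by a circuit of size $O(\log H)$. Apply Lemma 4.2 with $B$ a large constant multiple of $H$. We get $G$, the form $\sigma_0$, and forms $\sigma_1,\eta_1,\dots,\eta_{J+1}$ representing $\sigma^\circ,\eta_1^\circ,\dots,\eta_{J+1}^\circ$. Define
$$F=G(\xi)+E+\frac\kappa2(-v_\circ)_+^2+\frac\kappa2\sum_{j=1}^{J+1}\sum_\pm\big(\eta_j(\xi)\pm\ell_j(v)\big)_+^2,$$
using (17) and the input $s=v_*$ in $E$. The variables $\xi$ and $v$ are unconstrained, and $\xi(0)=0$.

Since $J$ is fixed, the stiffness is at most $\gamma$ for a small constant $\kappa$, as before. A solution is given by $v=0$, the initial state of the amplifier, and the point of Lemma 4.2(i). Its distance from the initial point is at most $R=2^{\operatorname{poly}(l)}$. All data have polynomial bit length.

**Step 3: Accuracy of the simulation.** By Remark 2(i), the $j$th pair of rectifiers contributes exactly
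$$-2\kappa\chi_j(t)\,\ell_j(v)\nabla\ell_j,\qquad\chi_j(t)\in[0,1], \tag{18}$$
to $\dot v$. The other contributions are $\kappa(-v_\circ)_+$ to $\dot v_\circ$ and $-\kappa(v_*-u)_+$ to $\dot v_*$. Since $u\ge0$, each contribution has nonpositive inner product with $v$. Hence $\|v(t)\|\le1$.

Consequently $\xi$ satisfies (9), and $|\eta_j-\eta_j^\circ|\le1$ on $[0,H]$. Since $|\ell_j(v)|<2$, we may take $\chi_j=0$ where $\eta_j^\circ=-3$, and $\chi_j=1$ where $\eta_j^\circ=3$. In each window, only the assigned pair acts, and its coefficient equals one for a time $D-2$. Also $v_*=0$ until $t_1$.

Fix a window and the coefficient $\chi_j(\cdot)$ of the actual trajectory. The registers other than $v_*$ follow the gradient flow of the time-dependent convex function
$$\kappa\chi_j(t)\ell_j(v)^2+\tfrac\kappa2(-v_\circ)_+^2.$$
This flow is nonexpansive. Start it at the exact state of the program, which has $v_\circ\ge0$. The exact result of the stage is an equilibrium for every value of $\chi_j$. We check that the flow approaches this result at a fixed exponential rate while $\chi_j=1$.

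In cases (a) and (b), and in case (c) with $v_i\ge0$, the register $v_\circ$ stays nonnegative. The flow then moves along $\nabla\ell_j$ towards the orthogonal projection onto $\{\ell_j=0\}$. In case (c) with $v_i<0$, both registers stay nonpositive, by Remark 2(ii). While $\chi_j=1$, they follow the gradient flow of the positive definite form $\kappa(v_i-v_\circ)^2+\frac\kappa2v_\circ^2$, and so tend to zero.

Each window thus creates an error $O(e^{-cD})$, for a constant $c>0$. By nonexpansiveness, the total error at $t_1$ is $O(JKe^{-cD})$. This is at most $\tau/2$ when $D/K$ is large enough. Therefore $v_{\rm out}(t_1)\ge\tau/2$ for accepted inputs, and $v_{\rm out}(t_1)\le-\tau/2$ for rejected inputs.

**Step 4: Reading the sign.** Since $u\ge0$, we can write $(v_*-u)_+=\chi'v_*$ with $\chi'\in[0,1]$. On $[t_1,H]$,
$$\dot v_{\rm out}=-2\kappa\chi_{J+1}(v_{\rm out}-v_*),\qquad\dot v_*=2\kappa\chi_{J+1}(v_{\rm out}-v_*)-\kappa\chi'v_*.$$
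This system is cooperative. For rejected inputs it gives $v_*\le0$ on $[0,H]$.

For accepted inputs both variables are nonnegative, and $v_{\rm out}(t)\ge\frac\tau2e^{-2\kappa(t-t_1)}$. Since $\chi_{J+1}=1$ from time $t_1+1$ on, we get $v_*\ge c'\tau$ on $[t_1+2,t_1+3]$, with a constant $c'>0$.

As $\log(1/\tau)=O(K)$, Lemma 4.3 applies with our choice of $H_0$. It gives $z(H)=0$ for rejected inputs and $z(H)\ge c_0$ for accepted inputs. The terms of $F$ other than $G$ are again bounded by a constant at time $H$. Hence $z$ is constant afterwards, by the argument in Step 3 of the proof of Theorem 5.1.

List $z$ first, rescale by $R$, and choose an integer $q\ge R/c_0$ of polynomial bit length. This completes the reduction. $\square$

**Corollary 5.3.** *For every rational $\gamma>4$ there is $c>0$ such that no deterministic algorithm approximates $x_\infty$ within $2^{-k}$, for all instances and all $k$, in time $O(2^{(N+k)^c})$.*

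*Proof.* By the time hierarchy theorem [4], some language in EXP cannot be decided in time $O(2^l)$. Theorem 5.2 reduces it in polynomial time to such an approximation with $N+k=\operatorname{poly}(l)$. $\square$

## 6. Conclusion.

For rational split convex feasibility problems with boxes, normalized as in Definition 2.1, the value $\gamma=4$ is a sharp threshold for the continuous CQ-method. Up to this value, the selected solution can be predicted with inverse polynomial accuracy in polynomial time. Above it the method still converges, but no numerical scheme can follow it efficiently to that accuracy on all instances unless P = PSPACE. For $\gamma>4$, prediction to a prescribed number of digits is EXP-complete, and hence unconditionally intractable. Our hard instances have growing dimension and coefficients of very different sizes. We do not know whether Theorem 5.1 remains true when every coefficient has only logarithmically many bits.
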